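# Multicritical edge statistics of trapped fermions: an elementary route to the Painlevé II hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Doussal, Majumdar and Schehr predicted that the largest momentum of $N$ free fermions in the trap $V(x)=gx^{2n}$ has a limit law given by a Fredholm determinant. They also predicted that this determinant is governed by the $n$-th equation of the second Painlevé hierarchy, which Cafasso, Claeys and Girotti proved by Riemann–Hilbert methods. We give a short proof of this formula for every $n\ge1$, using a linear integral equation and an integration by parts. By a separate argument we prove that the largest ground-state momentum in these pure power traps does converge to the predicted law.

---

The outermost particles of a trapped Fermi gas fluctuate like the extreme eigenvalues of a random matrix. For free fermions on a line in a smooth trap, the positions near a regular edge are described by the Airy kernel [1,2]. The last particle then follows the Tracy–Widom law, which is expressed through the Painlevé II equation [3].

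Momenta behave differently. Le Doussal, Majumdar and Schehr [4] argued that each trap $gx^{2n}$ has its own edge kernel in momentum space, built from a higher Airy function. They reduced its Fredholm determinant to a system of $4n$ differential equations. Eliminating all unknowns but one gave the $n$-th equation of the Painlevé II hierarchy for $n=1,2$. They checked larger $n$ by computer and conjectured the general case.

Cafasso, Claeys and Girotti [5] proved the conjecture. They conjugate the kernel to an integrable operator, pass to a Riemann–Hilbert problem, and identify the Lax pair of the hierarchy. The boundary condition then comes from a steepest descent analysis. Operator-valued Riemann–Hilbert problems extend the result to finite temperature [6]. The algebraic method of [4] was developed further in [7,8], but its elimination step grows with $n$.

Here we show that neither a Riemann–Hilbert problem nor an elimination is needed. We form three quadratic expressions in the solution of a linear integral equation, each depending on a test function. Differentiating the test function twice performs one step of the recursion that defines the hierarchy. The Painlevé equation then follows from the linear equation of the higher Airy function, and this is the only step of the computation in which $n$ appears.

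We first state the results. Fix $n\ge1$ and let

$$
A(x)=\mathrm{Ai}_{2n+1}(x)=\int_{\mathbb R+i\eta}\frac{dk}{2\pi}\,e^{i\theta(k)+ikx},\qquad \theta(k)=\frac{k^{2n+1}}{2n+1},\quad \eta>0. \tag{1}
$$

This function is real and satisfies $A^{(2n)}=(-1)^{n+1}xA$. With $\mathbf 1_s$ the projector on $[s,\infty)$, set

$$
K(x,y)=\int_0^\infty A(x+u)A(y+u)\,du,\qquad \mathcal F_{2n}(s)=\mathrm{Det}\,[I-\mathbf 1_sK\mathbf 1_s]. \tag{2}
$$

The Lenard differential polynomials are defined by

$$
L_0[w]=\tfrac12,\qquad \partial L_{j+1}[w]=(\partial^3+4w\partial+2w')L_j[w], \tag{3}
$$

with no constant term for $j\ge1$. The $n$-th equation of the hierarchy, for a function $v(x)$, is

$$
(\partial+2v)\,L_n[v'-v^2]=xv. \tag{4}
$$

**Main result.** *For every $n\ge1$ there is a real smooth function $q$ on $\mathbb R$ such that*

$$
\ln\mathcal F_{2n}(s)=-\int_s^\infty(u-s)\,q(u)^2\,du\qquad\text{for all } s\in\mathbb R, \tag{5}
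$$

*the function $v(x)=q((-1)^{n+1}x)$ solves (4), and $q\sim A$ at $+\infty$ in the sense that*

$$
q(s)=A(s)+o\Big(\sup_{u\ge s}|A(u)|\Big). \tag{6}
$$

For $n=1$, (6) says $q/\mathrm{Ai}\to1$. For $n\ge2$ the function $A$ oscillates as it decays, so the error has to be measured against its envelope.

The second result connects (2) to the gas. Consider $N$ fermions in the ground state of the one-body Hamiltonian $\mathcal H=p^2/2m+gx^{2n}$, with $m,g>0$ fixed. Let $E_1<E_2<\cdots$ be its levels and choose $\mu\in[E_N,E_{N+1})$. Let $K_\mu(p,p')$ be the projector on the occupied states in momentum space, and put

$$
p_e=\sqrt{2m\mu},\qquad p_N=\hbar\Big(\frac{mg}{\hbar p_e}\Big)^{1/(2n+1)}.
$$

**Edge limit.** *As $N\to\infty$, locally uniformly in $y,y'$ and for every real $s$,*

$$
p_NK_\mu(p_e+p_Ny,\,p_e+p_Ny')\to K(y,y'),\qquad \mathrm{Prob}(p_{\max}<p_e+p_Ns)\to\mathcal F_{2n}(s). \tag{7}
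$$

This limit was derived heuristically in [4], and we know of no earlier proof for $n\ge2$. We prove it in Section B of the Supplementary Material. The main result does not depend on it.

We now prove the main result. On $L^2(0,\infty)$, let $H$ be the operator with kernel $A(s+x+y)$, and let $h(x)=A(s+x)$. The kernel of $H^2$ is $K(s+x,s+y)$, so $\mathcal F_{2n}(s)=\mathrm{Det}(I-H^2)$. Section A shows that $\|H\|<1$ and gives the routine bounds that justify differentiating under the integrals. We may therefore define $Q$, $R$ and $q$ by

$$
Q=h+HR,\qquad R=HQ,\qquad q(s)=Q|_{x=0}. \tag{8}
$$

Thus $Q=(I-H^2)^{-1}h$, and $q$ is the function called $q_0$ in [4]. Below, $\partial$ means $\partial/\partial s$.

*The determinant and the boundary condition.* The kernel of $H^2$ can be written as $\int_s^\infty A(x+u)A(y+u)\,du$. Hence $\partial H^2=-|h\rangle\langle h|$ and $\partial(Hh)=-h(0)h$. Differentiating $R=Hh+H^2R$ gives

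$$
(I-H^2)\,\partial R=-\big(h(0)+\langle h,R\rangle\big)h=-qh .
$$

Next apply $\partial-\partial_x$ to $Q=h+HR$. It annihilates $h$ and the kernel of $H$, and leaves $H\partial R$. We obtain

$$
\partial R=-qQ,\qquad \partial Q=\partial_xQ-qR. \tag{9}
$$

It follows that

$$
\partial\ln\mathcal F_{2n}=\langle h,(I-H^2)^{-1}h\rangle=R|_{x=0},\qquad \partial^2\ln\mathcal F_{2n}=-q^2 .
$$

Both $\ln\mathcal F_{2n}$ and $R|_{x=0}$ vanish at $s=+\infty$, which proves (5). Moreover $q-A(s)=\langle h,R\rangle$, so

$$
|q(s)-A(s)|\le\frac{\|H\|}{1-\|H\|^2}\int_s^\infty A(u)^2\,du .
$$

Since $\|H\|\to0$ and $\int_s^\infty|A|\to0$, this proves (6).

*Three quadratic expressions.* Let $\delta$ be the unit mass at $x=0$, and introduce the measures

$$
P=\delta+R,\qquad \psi_\pm=P\pm Q
$$

on $[0,\infty)$. Let $DQ=\partial_xQ+q\delta$ be the derivative of $Q$ extended by zero to $x<0$. Then (9) gives

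$$
\partial\psi_\pm=\mp q\psi_\pm\pm DQ. \tag{10}
$$

For a test function $f$, which will be a derivative of $A$ of some order, define the symmetric bracket

$$
[\alpha,\beta]_f=\iint f(s+x+y)\,\alpha(dx)\,\beta(dy),
$$

and put

$$
\ell^\pm_f=[\psi_\pm,\psi_\pm]_f,\qquad c_f=[\psi_+,\psi_-]_f .
$$

Integration by parts gives $[DQ,\beta]_f=-[Q,\beta]_{f'}$. Using this, (10) and $2Q=\psi_+-\psi_-$, we find

$$
(\partial\pm2q)\,\ell^\pm_f=[\psi_\pm\mp2Q,\psi_\pm]_{f'}=c_{f'}, \tag{11}
$$

$$
\partial c_f=c_{f'}+[Q,\psi_+-\psi_-]_{f'}=\tfrac12\big(\ell^+_{f'}+\ell^-_{f'}\big). \tag{12}
$$

By (11), $(\partial-2q)\ell^-_{f'}=c_{f''}=(\partial+2q)\ell^+_{f'}$. Applying $\partial-2q$ to (12) therefore yields

$$
(\partial-2q)\,\partial c_f=\partial\ell^+_{f'}. \tag{13}
$$

*Two evaluations.* We have $c_f=[P,P]_f-[Q,Q]_f$. By (8), $HP=Q$ and $HQ=R$. So for any polynomial $r$, integrating first over $y$,

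$$
\iint r(x)A(s+x+y)\big[P(dx)P(dy)-Q(x)Q(y)\,dx\,dy\big]=\int rQ\,(P-R)=r(0)\,q .
$$

Take $r=1$ and then $r=s+2x$. By symmetry, $s+2x$ may be replaced by $s+x+y$ in the double integral. Writing $xA$ for the function $x\mapsto xA(x)$, we get

$$
c_A=q,\qquad c_{xA}=sq. \tag{14}
$$

*The hierarchy.* Set $\lambda_0=\frac12$ and $\lambda_j=\ell^+_{A^{(2j-1)}}$ for $j\ge1$. By (14) for $j=0$ and by (11) for $j\ge1$,

$$
(\partial+2q)\lambda_j=c_{A^{(2j)}}. \tag{15}
$$

Then (13) gives

$$
\partial\lambda_{j+1}=(\partial-2q)\,\partial\,(\partial+2q)\lambda_j=(\partial^3+4w\partial+2w')\lambda_j,\qquad w=q'-q^2 .
$$

This is the recursion (3).

The integration constants also agree. Every $\ell^\pm_f$ and $c_f$ tends to zero as $s\to+\infty$. By (11), (12) and $q=c_A$, the function $q$ is smooth, and each of its derivatives is a polynomial in these brackets without constant term. So $\lambda_j$ and $L_j[w]$ both vanish at $+\infty$ for $j\ge1$, and by induction $\lambda_j=L_j[w]$.

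Now use $A^{(2n)}=(-1)^{n+1}xA$ in (15), together with (14):

$$
(\partial+2q)\,L_n[q'-q^2]=c_{A^{(2n)}}=(-1)^{n+1}c_{xA}=(-1)^{n+1}sq. \tag{16}
$$

For odd $n$ this is (4). For even $n$, repeat the argument with $-A$ in place of $A$. This changes $q$ to $-q$ and gives $(\partial-2q)L_n[-q'-q^2]=sq$. By (3), $L_n$ commutes with reflection of the variable, so this is (4) for $v(x)=q(-x)$. The main result is proved. ∎

The same proof covers the deformations considered in [5]. Take real $\tau_1,\dots,\tau_{n-1}$ and $0<\varrho\le1$. In (1), let $\theta$ be the odd polynomial with $\theta'(k)=k^{2n}+\sum_j(-1)^{n-j}\tau_jk^{2j}$, and multiply the integral by $\sqrt\varrho$. The decay estimates and the bound $\|H\|<1$ of Section A still hold, and now

$$
A^{(2n)}+\sum_j\tau_jA^{(2j)}=(-1)^{n+1}xA .
$$

Since $c_f$ is linear in $f$, the main result holds with $L_n+\sum_j\tau_jL_j$ in place of $L_n$.

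Several ingredients are classical. The system (8) is the Marchenko equation used by Ablowitz and Segur to linearize Painlevé II [9]. The identity $\partial^2\ln\mathrm{Det}(I-H^2)=-q^2$ for general Hankel kernels appears in [7,8]. For exponential $f$ our brackets factor into products of Jost solutions, and (11)–(12) become the squared eigenfunction equations of soliton theory [10].

The closest argument we know is that of Tracy and Widom [11]. They obtained the mKdV hierarchy for kernels $E(x)E(y)/(x+y)$ from alternating sums of doubly indexed inner products. The Painlevé II hierarchy is a similarity reduction of that hierarchy [12]. In our proof the arbitrary test function takes the place of those sums, and the identity $c_{xA}=sq$ takes the place of the reduction.

To summarize, the Painlevé representation of $\mathcal F_{2n}$ follows for all $n$ from the differential identities (11), (12) and the evaluations (14). Together with (7), it gives the limit law of the largest momentum in every pure power trap. Section C extends (7) to the grand canonical ensemble at finite temperature. We do not reprove the $s\to-\infty$ asymptotics of the solution, which are established in [5], and we do not treat traps other than pure powers.

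---

## Supplementary Material

Section A contains the analytic facts used in the Letter. Sections B and C prove the edge limit and its thermal version.

### A. Basic properties of the function $\mathrm{Ai}_{2n+1}$ and of the operator $H$

**Decay and differential equation.** For $k=t+i\eta$ with $\eta\ge0$ bounded,

$$
\mathrm{Im}\,\theta(k)=\eta\big(t^{2n}+O(1+t^{2n-2})\big).
$$

So the integral (1) is independent of $\eta>0$ and defines an entire function. It is the function of [4], written in the variable $z=(-1)^nik$. It is real on $\mathbb R$ by the symmetry $k\to-\bar k$. For every $j\ge0$ and $\eta>0$,

$$
|A^{(j)}(x)|\le C_{j,\eta}\,e^{-\eta\,\mathrm{Re}\,x}\qquad(|\mathrm{Im}\,x|\le1). \tag{17}
$$

The integral of $\partial_ke^{i\theta(k)+ikx}$ along the contour vanishes, which gives $(-1)^nA^{(2n)}+xA=0$.

**The bound $\|H\|<1$.** For $f\in C_c^\infty(\mathbb R)$ let $(Uf)(x)=\int A(x+y)f(y)\,dy$. Insert (1) and move the contour to the real axis. With $\hat f(k)=\int e^{-iky}f(y)\,dy$, this gives

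$$
\widehat{Uf}(k)=e^{i\theta(k)}\hat f(-k). \tag{18}
$$

Hence $U$ extends to a unitary operator on $L^2(\mathbb R)$ that satisfies $U^2=I$ and preserves the Schwartz space. By (17), the integral formula remains valid for $f\in L^2(0,\infty)$, and $Uf$ is then real analytic.

The operator $H$ is self-adjoint and Hilbert–Schmidt, and $Hf$ is the restriction of $(Uf)(s+\cdot)$ to $(0,\infty)$. Thus $\|H\|\le1$. If $\|H\|=1$, some $f\neq0$ has $\|Hf\|=\|f\|$. Then $Uf$ vanishes on $(-\infty,s)$, hence everywhere, which contradicts unitarity.

**Regularity.** By (17), $H$ is a $C^1$ function of $s$ in Hilbert–Schmidt norm, and $h$ is $C^1$ in $L^2$. So $H^2$ is $C^1$ in trace norm, and $Q,R$ are $C^1$ in $L^2$.

Insert $Q,R$ in the right-hand sides of (8) and use (17) with the Cauchy–Schwarz inequality. This shows that $Q,R$ are $C^1$ in $(s,x)$, and that they and their first derivatives are $O(e^{-x})$, locally uniformly in $s$. As $s\to+\infty$ we have $\|H\|_{\rm HS}+\|h\|=O(e^{-s})$, and so $|Q|+|R|=O(e^{-s-x})$. These bounds justify the differentiations, the integration by parts and the limits at $+\infty$ in the Letter.

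### B. Convergence of the kernel and of the largest momentum

We follow the Borodin–Olshanski idea of taking the limit of the operator instead of its eigenfunctions [13]. That method gives strong convergence of projectors. To reach the determinant we add one uniform energy bound.

**Rescaling.** The eigenfunctions of $\mathcal H$ form an orthonormal basis of Schwartz functions, and the eigenvalues are simple and tend to infinity [14]. In the variable $y=(p-p_e)/p_N$ we have exactly

$$
\mathcal H-\mu=\frac{p_ep_N}{m}\,S_\varepsilon,\qquad S_\varepsilon=(-\partial_y^2)^n+y+\varepsilon y^2,\qquad \varepsilon=\frac{p_N}{2p_e}\to0 .
$$

The rescaled kernel in (7) is the kernel of $\Pi_\varepsilon=\mathbf 1(S_\varepsilon\le0)$. Let $\varphi_1,\dots,\varphi_N$ be real orthonormal eigenfunctions spanning its range. Integrating the squared Slater determinant gives

$$
\mathrm{Prob}(p_{\max}<p_e+p_Ns)=\det\big[\delta_{jk}-\langle\varphi_j,\mathbf 1_s\varphi_k\rangle\big]=\mathrm{Det}\,[I-\mathbf 1_s\Pi_\varepsilon\mathbf 1_s]. \tag{19}
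$$

**Strong convergence.** In Fourier variables $S_0=k^{2n}+i\partial_k$, so (18) gives $S_0=-UyU$ on the Schwartz space. Hence $S_0$ is essentially self-adjoint there and has no eigenvalues. Its projector $\Pi_0=\mathbf 1(S_0\le0)=U\mathbf 1_0U$ has kernel $K$.

We use the following standard theorem [15]. If self-adjoint operators $S_\varepsilon$ converge to $S_0$ on each vector of a core of $S_0$, and $t$ is not an eigenvalue of $S_0$, then $\mathbf 1(S_\varepsilon\le t)\to\mathbf 1(S_0\le t)$ strongly. It gives $\Pi_\varepsilon\to\Pi_0$ strongly.

**Energy bound.** Let $\chi(y)=(1+e^{-y})^{-1}$, and set

$$
u_k=\chi\varphi_k,\qquad \rho=\sum_ku_k^2,\qquad \tau=\sum_k(u_k')^2 .
$$

We claim that the finite quantity

$$
\mathcal E=\int\big(\tau+(1+|y|)\rho\big)\,dy
$$

is bounded uniformly in $\varepsilon>0$.

The function $a=\chi'/\chi=1-\chi$ is bounded together with all its derivatives. For $u=\chi\varphi$, with $\|\cdot\|_{(j)}$ the Sobolev norm of order $j$,

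$$
\begin{aligned}
\langle\chi^2\varphi,(-\partial_y^2)^n\varphi\rangle&=\langle(\partial_y+a)^nu,(\partial_y-a)^nu\rangle\\
&\ge\|u^{(n)}\|^2-C'\|u\|_{(n)}\|u\|_{(n-1)}\ \ge\ \tfrac12\|u'\|^2-C\|u\|^2 .
\end{aligned}
$$

The last step is the usual interpolation inequality, and $C$ depends only on $n$. Now $\langle\chi^2\varphi_k,S_\varepsilon\varphi_k\rangle\le0$ and $\varepsilon y^2\ge0$. Summing over $k$ gives $\int\tau\le2\int(C-y)\rho$, and so

$$
\mathcal E\le\int W\rho,\qquad W(y)=\big(2C+1+|y|-2y\big)_+ . \tag{20}
$$

The right-hand side is controlled by the Pauli principle, as in local proofs of Lieb–Thirring inequalities [16]. On an interval $J$ of length $d$, the Poincaré and Bessel inequalities give

$$
\int_J\rho\le\frac1d\sum_k\Big(\int_J\chi\varphi_k\Big)^2+d^2\int_J\tau\le\frac1d\int_J\chi^2+d^2\int_J\tau .
$$

For $j\in\mathbb Z$, let $W_j$ be the maximum of $W$ on $[j,j+1]$, and let $M_j$ be the least positive integer with $M_j^2\ge2W_j$. Cut $[j,j+1]$ into $M_j$ equal intervals and apply the last inequality to each. With (20) this gives

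$$
\mathcal E\le\sum_jW_jM_j\int_j^{j+1}\chi^2+\tfrac12\,\mathcal E. \tag{21}
$$

The series does not depend on $\varepsilon$. It converges because $W_j=0$ for large positive $j$, while $W_jM_j=O(|j|^{3/2})$ and $\chi(y)\le e^y$ as $j\to-\infty$. The claim follows.

**The determinant.** The operator $-\partial_y^2+1+|y|$ has discrete spectrum. Let $G_\Lambda$ be its spectral projector on $[0,\Lambda]$, which has finite rank. Then

$$
\|(I-G_\Lambda)\chi\Pi_\varepsilon\|_{\rm HS}^2=\sum_k\|(I-G_\Lambda)u_k\|^2\le\frac{\sup_\varepsilon\mathcal E}{\Lambda}.
$$

By strong convergence and Fatou's lemma, the same bound holds for $\Pi_0$. For fixed $\Lambda$, strong convergence and finite rank give $\Pi_\varepsilon\chi G_\Lambda\to\Pi_0\chi G_\Lambda$ in Hilbert–Schmidt norm. Taking adjoints and letting $\Lambda\to\infty$, we get $\chi\Pi_\varepsilon\to\chi\Pi_0$ in that norm.

Therefore $\chi\Pi_\varepsilon\chi\to\chi\Pi_0\chi$ in trace norm. Since $\mathbf 1_s\chi^{-1}$ is bounded, the determinant (19) converges to $\mathcal F_{2n}(s)$.

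**The kernel.** The vector $\mathbf u=(u_1,\dots,u_N)$ satisfies

$$
|\mathbf u(y)|^2\le\mathcal E,\qquad |\mathbf u(y)-\mathbf u(y')|^2\le\mathcal E\,|y-y'| .
$$

So the kernels $\chi(y)\Pi_\varepsilon(y,y')\chi(y')=\mathbf u(y)\cdot\mathbf u(y')$ are uniformly bounded and equicontinuous. They converge in $L^2$, hence locally uniformly. This proves (7). ∎

### C. The edge limit at finite temperature

Take the grand canonical ensemble with chemical potential $\mu\to\infty$ and temperature $p_ep_N/(mb)$, where $b>0$ is fixed. The rescaled momenta form a determinantal process [1] with kernel

$$
(1+e^{bS_\varepsilon})^{-1}=\int\mathbf 1(S_\varepsilon\le t)\,\nu(dt),\qquad \nu([t,\infty))=\frac1{1+e^{bt}} .
$$

Section B applies to each projector $\mathbf 1(S_\varepsilon\le t)$, with $C+t$ in place of $C$ in (20). The bound (21) then gives $\mathcal E=O((1+|t|)^{5/2})$. This controls both the trace norm of $\chi\mathbf 1(S_\varepsilon\le t)\chi$ and the supremum of its kernel.

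Since $\nu$ has exponential tails, dominated convergence applies. Both limits in (7) therefore hold with $K$ replaced, in (2) and (7), by

$$
\int\nu(dt)\int_{-t}^\infty A(y+u)A(y'+u)\,du=\int_{-\infty}^\infty\frac{A(y+u)A(y'+u)}{1+e^{-bu}}\,du .
$$

This is the thermal kernel predicted in [4].
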